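# A Short Convergence Proof for RLT Branch-and-Bound with Rational Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali (1998) gave a branch-and-bound algorithm, based on the Reformulation-Linearization Technique (RLT), for polynomial programs with positive rational exponents over a full-dimensional box in the nonnegative orthant. He proved that, with zero tolerance and any of three branching rules, it either stops with an optimal solution or produces relaxation solutions whose accumulation points along every infinite branch are optimal. We give a short, self-contained proof of this theorem in full. The linearized value of a term is an average over interval endpoints, and this bounds its error. A node with a large error therefore loses a fixed amount of edge length when it is partitioned, which can happen only finitely often on a branch.

**Key words:** Polynomial programs, Reformulation-Linearization Technique (RLT), Branch-and-bound, Convergence, Global optimization.

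## 1. Introduction

The problem studied in this paper is

$$
\mathbf{PP}(\Omega):\quad \text{Minimize }\{\phi_0(x):\ \phi_i(x)\le\beta_i \text{ for } i=1,\dots,m,\ x\in\Omega\}, \tag{1a}
$$

where $\Omega\subset\mathbb R^n_+$ is a compact box with edges of positive length, and

$$
\phi_i(x)=\sum_{t\in T_i}\alpha_{it}\prod_{j\in J_{it}}x_j^{\gamma_{itj}},\qquad i=0,\dots,m. \tag{1b}
$$

The sets $T_i$ are finite, the coefficients $\alpha_{it}\ne0$ have either sign, and the exponents are positive rationals. Lower bounds on the variables may be zero. We write $\nu$ for the optimal value, with $\nu=\infty$ if the problem is infeasible.

Sherali and Tuncbilek (1992) developed a convergent RLT algorithm for integer exponents. Sherali (1998) extended it to (1) by replacing fractional powers with chords and tangents, and proved convergence under three branching rules. His proof is the only one for this algorithm that we know of. It extracts a convergent subsequence in the lifted space, fixes a term that is selected infinitely often, and examines the rules in turn. The third rule needs a further subsequence and two cases. The proof relies on a lemma about shrinking intervals, and on the result of Sherali and Tuncbilek that the linearization is exact in a variable lying at one of its bounds.

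That exactness result is applied in the limit, where two matters need care. First, the limiting box can have edges of length zero. Barros-González et al. (2026) showed that the bound-factor constraints of top degree need not imply those of lower degree on such boxes. Second, the slopes of the chords and tangents are unbounded when an interval shrinks to the origin.

We replace the limiting argument by one inequality that holds at every node (Lemma 2). It shows that, under all three rules, a large error forces a cut far from both ends of the interval being split (Lemma 3). Convergence then follows by counting. No limit of boxes or of lifted variables is taken, and no result of the papers above is assumed.

Several ingredients have clear antecedents. Lemma 1 is the familiar reading of the constraints of Sherali and Adams (1990) as local probability distributions (see Laurent, 2003), applied with one copy of a variable for each factor. It is also a form of the blossoming principle for Bernstein polynomials (Ramshaw, 1989). Its padding step is the argument of Lemma 2 in Sherali and Tuncbilek (1992), and our Lemma 2 is a quantitative counterpart of their exactness result. The idea that cuts at the relaxation solution must approach the ends of nested intervals is classical (Falk and Soland, 1969; Horst and Tuy, 1993). Finally, the continuity and interiority of the tangent point, used in Lemma 3, also underlie Sherali's lemma on shrinking intervals.

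Section 2 describes the relaxation and bounds its error. Section 3 states the algorithm and proves the theorem. Section 4 illustrates the lemmas, and Section 5 records some extensions.

## 2. The relaxation and its error

Fix $U\ge1$ with $\Omega\subseteq[0,U]^n$. Throughout this section,

$$
B=\{x:\ell_j\le x_j\le u_j\ \ \forall j\}\subseteq\Omega,\qquad w_j\equiv u_j-\ell_j>0\quad\forall j.
$$

We recall the relaxation of Sherali (1998) in a notation that treats integer and fractional powers alike.

### Reformulation phase

Split each power $x_j^\gamma$ into $\lfloor\gamma\rfloor$ factors $x_j$ and, if $\gamma$ is not an integer, one factor $x_j^{\gamma-\lfloor\gamma\rfloor}$. Every term then has the form

$$
\alpha\prod_{k=1}^d x_{j_k}^{e_k},\qquad 0<e_k\le1, \tag{2}
$$

where indices may repeat. Let $\delta\ge 1$ be the largest $d$ that occurs.

On an interval $[\ell,u]$, the chord of the concave function $y^e$ has slope $\nabla=(u^e-\ell^e)/(u-\ell)$. For $e<1$, the tangent with the same slope touches the graph at

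$$
\bar x=(e/\nabla)^{1/(1-e)}, \tag{3}
$$

and $\ell<\bar x<u$ by the Mean Value Theorem. Replace the $k$th factor in (2) by $a_k(x_{j_k})$, where $a_k$ is this tangent if $\alpha<0$ and $e_k<1$, and is the chord otherwise. We speak of *tangent factors* and *chord factors* accordingly. Linear factors are left unchanged by this operation.

Since $0\le\text{chord}\le y^e\le\text{tangent}$ on $[\ell,u]$, the resulting polynomials $\phi_i^B$ satisfy $\phi_i^B\le\phi_i$ on $B$. Their degree is at most $\delta$.

### Linearization phase

Introduce a variable $X_J$ for each monomial $\prod_{j\in J}x_j$ of degree $2$ to $\delta$. A point $(\hat x,\hat X)$ defines a linear functional $L$ on polynomials of degree at most $\delta$, by

$$
L(1)=1,\qquad L(x_j)=\hat x_j,\qquad L\Big(\prod_{j\in J}x_j\Big)=\hat X_J.
$$

The linear program $\mathbf{LP}(B)$ minimizes $L(\phi_0^B)$ subject to $\hat x\in B$, to $L(\phi_i^B)\le\beta_i$ for $i=1,\dots,m$, and to

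$$
L(F)\ge0\quad\text{for every product $F$ of $\delta$ bound factors } x_j-\ell_j,\ u_j-x_j, \tag{4}
$$

with repetitions allowed. One may add finitely many linearized inequalities that are valid for the feasible points in $B$, such as products involving constraint factors.

Let $LB(B)$ be the optimal value of LP$(B)$, or $\infty$ if it is infeasible. If $x\in B$ is feasible for (1), then evaluation at $x$ is a feasible choice of $L$. Hence

$$
LB(B)\le\phi_0(x)\quad\text{for every feasible }x\in B. \tag{5}
$$

**LEMMA 1.** *Let $L$ satisfy (4), and let $j_1,\dots,j_d$ be indices with $d\le\delta$. There are jointly distributed random variables $Y_k\in\{\ell_{j_k},u_{j_k}\}$ such that, for all univariate affine functions $a_1,\dots,a_d$,*

$$
L\Big(\prod_{k=1}^d a_k(x_{j_k})\Big)=\mathbb E\prod_{k=1}^d a_k(Y_k). \tag{6}
$$

*In particular, $\mathbb E\,Y_k=\hat x_{j_k}$.*

*Proof.* We may assume $d=\delta$, by appending further indices and taking $a_k\equiv1$ for them. For $y\in\{\ell_j,u_j\}$, let $\lambda_{j,y}$ be the affine function of $x_j$ that equals $1$ at $y$ and $0$ at the other endpoint. It is a bound factor divided by $w_j$. Every affine $a$ satisfies $a(x_j)=\sum_y a(y)\lambda_{j,y}$. Multiplying these identities and applying $L$ gives

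$$
L\Big(\prod_k a_k(x_{j_k})\Big)=\sum_{y_1,\dots,y_d}\pi(y)\prod_k a_k(y_k),
\qquad \pi(y)\equiv L\Big(\prod_k\lambda_{j_k,y_k}\Big).
$$

The weights $\pi(y)$ are nonnegative by (4), and taking every $a_k\equiv1$ shows that they sum to $1$. Let $(Y_1,\dots,Y_d)$ have distribution $\pi$. For the last assertion, take $a_k(y)=y$ and all the other functions equal to $1$. □

By (6), every $\hat X_J$ is bounded. Thus LP$(B)$ has an optimal solution whenever it is feasible.

Now consider a term (2) and a point $(\hat x,\hat X)$ satisfying (4). The *discrepancy* of the term is

$$
D=\alpha\prod_k\hat x_{j_k}^{e_k}-\alpha L\Big(\prod_k a_k(x_{j_k})\Big).
$$

For each variable $x_j$ in the term, put

$$
\theta_j=\begin{cases}
\min\{\hat x_j-\ell_j,\ u_j-\hat x_j\} & \text{if $x_j$ has no tangent factor,}\\[2pt]
\max\big\{|\hat x_j-\bar x|,\ \min\{\hat x_j-\ell_j,\ u_j-\hat x_j\}\big\} & \text{if it has one, touching at $\bar x$.}
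\end{cases} \tag{7}
$$

These are the scores in Sherali's third branching rule. Note that $0\le\theta_j\le w_j\le U$.

**LEMMA 2.** *If $(\hat x,\hat X)$ satisfies (4), then every term (2) satisfies*

$$
|D|\le 4|\alpha|(2U)^{d-1}\sum_{k=1}^d\theta_{j_k}^{e_k}. \tag{8}
$$

*Proof.* Take the variables $Y_k$ of Lemma 1, fix one factor, and drop its subscripts. Let $v$ be an endpoint nearest to $\hat x$. Put $z=v$ for a chord factor and $z=\bar x$ for a tangent factor. Then $a(z)=z^e$, and both $v$ and $z$ lie within $\theta$ of $\hat x$.

Since $Y-v$ has constant sign, $\mathbb E|Y-v|=|\hat x-v|\le\theta$. Therefore $\mathbb E|Y-z|\le3\theta$. The elementary inequality $|y^e-z^e|\le|y-z|^e$, valid for all $y,z\ge0$, gives $\nabla\le w^{e-1}$. As $\theta\le w$, we obtain

$$
\mathbb E|a(Y)-\hat x^e|\ \le\ \nabla\,\mathbb E|Y-z|+|z^e-\hat x^e|\ \le\ 3w^{e-1}\theta+\theta^e\ \le\ 4\theta^e. \tag{9}
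$$

Also $0\le a(Y)\le z^e+\nabla w\le2U$ and $0\le\hat x^e\le U$. Changing one factor at a time now gives

$$
\Big|\prod_k\hat x_{j_k}^{e_k}-\prod_k a_k(Y_k)\Big|\le(2U)^{d-1}\sum_k\big|\hat x_{j_k}^{e_k}-a_k(Y_k)\big|.
$$

Take expectations and apply (6) and (9). □

## 3. The branch-and-bound algorithm

At a node with box $B$, let $(\hat x,\hat X)$ be the computed optimal solution of LP$(B)$. Let $\Delta$ be the largest discrepancy among all terms of the objective and the constraints. Summing over the terms of each function gives

$$
\phi_0(\hat x)\le LB(B)+|T_0|\Delta,\qquad \phi_i(\hat x)\le\beta_i+|T_i|\Delta\quad(i=1,\dots,m). \tag{10}
$$

### Branching rules

Select a term with discrepancy $\Delta$. Each rule of Sherali (1998) chooses a variable $x_p$ of this term and cuts $[\ell_p,u_p]$ in two. Ties are broken arbitrarily.

**Rule (A).** Choose $p$ to maximize $w_p$, and cut at the midpoint.

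**Rule (B).** Choose $p$ to maximize $w_p$. Cut at the point (3) if $x_p$ has a fractional factor in the term, and at the midpoint otherwise. In a variant, the point (3) is used only when $\alpha<0$.

**Rule (C).** Choose $p$ to maximize $w_p\theta_p$. Cut at the point (3) if $x_p$ has a tangent factor in the term, and at $\hat x_p$ otherwise.

### Algorithmic statement

We state the algorithm with zero optimality tolerance. Initially there is no incumbent, the incumbent value is $\nu^*=\infty$, and $\Omega$ is the only active box.

**Step 1: Bounding.** Solve LP$(B)$ for each new box $B$. If its solution $\hat x$ is feasible for (1) and $\phi_0(\hat x)<\nu^*$, make $\hat x$ the incumbent and update $\nu^*$. Feasible points found by heuristics may be used in addition.

**Step 2: Fathoming.** Discard every active box with $LB(B)\ge\nu^*$. Stop if none remains.

**Step 3: Partitioning.** Select an active box with the least $LB(B)$. Replace it by the two boxes given by the branching rule, and return to Step 1.

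**LEMMA 3.** *For every $\varepsilon>0$ there is an $\eta>0$, depending only on $\varepsilon$ and the data of (1), with the following property. If $B\subseteq\Omega$ has edges of positive length and $\Delta\ge\varepsilon$, then each rule cuts $[\ell_p,u_p]$ into two intervals of length at least $\eta$.*

*Proof.* There are finitely many terms, so (8) provides a $\rho>0$, depending only on $\varepsilon$ and the data, such that $\theta_j\ge\rho$ for some variable of the selected term. Under Rules (A) and (B), we have $w_p\ge w_j\ge\rho$. Under Rule (C), we have $w_p^2\ge w_p\theta_p\ge w_j\theta_j\ge\rho^2$, so again $w_p\ge\rho$, and also $\theta_p\ge\rho^2/U$.

If Rule (C) prescribes the cut $\hat x_p$, the shorter piece has length $\theta_p\ge\rho^2/U$. Every other cut has the form $c(\ell_p,u_p)$, where $c$ is one of finitely many functions: the midpoint, or (3) for an exponent occurring in the problem. On the compact set $\{(\ell,u):0\le\ell,\ \ell+\rho\le u\le U\}$, each such $c$ is continuous and satisfies $\ell<c<u$. Hence $\min\{c-\ell,u-c\}$ has a positive minimum there. Let $\eta$ be the least of these minima and $\rho^2/U$. □

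**THEOREM 1** (Sherali, 1998). *Apply the algorithm to PP$(\Omega)$ with Rule (A), (B), or (C). If it stops, then the incumbent is optimal, or there is no incumbent and the problem is infeasible. Otherwise, along any infinite branch of the tree, every accumulation point of the relaxation solutions $\hat x$ is an optimal solution of PP$(\Omega)$.*

*Proof.* If $\Delta\le0$ at a node, then (10) shows that $\hat x$ is feasible with $\phi_0(\hat x)\le LB(B)$, so the node is discarded in Step 2. Thus only nodes with $\Delta>0$ are partitioned. By Lemma 3 and induction, every box in the tree has edges of positive length, as the lemmas require.

After Step 2, every feasible $x$ lies in an active box or a discarded box. By (5), $\phi_0(x)$ is at least the least active lower bound in the first case, and at least $\nu^*$ in the second. If the algorithm stops, this gives $\nu^*=\nu$, which proves the first assertion. Otherwise, the box selected in Step 3 has the least active lower bound, and this bound is below $\nu^*$. Hence

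$$
LB(B)\le\nu\quad\text{for every box $B$ that is partitioned.} \tag{11}
$$

Now follow an infinite branch, and fix $\varepsilon>0$. The total edge length $\sum_jw_j$ starts at no more than $nU$, never increases, and stays positive. By Lemma 3, it drops by at least $\eta$ after each node with $\Delta\ge\varepsilon$, whichever child the branch follows. There are therefore at most $nU/\eta$ such nodes, and so $\Delta\to0$ along the branch.

Let $x^*$ be an accumulation point of the solutions $\hat x$. Then $x^*\in\Omega$. By (10), (11), and the continuity of the $\phi_i$, we have $\phi_i(x^*)\le\beta_i$ for $i=1,\dots,m$ and $\phi_0(x^*)\le\nu$. Thus $x^*$ is optimal. □

## 4. Illustrative examples

The nonlinear term in the numerical example of Sherali (1998) is $x_1x_2^{1/2}$. Consider it on $B=[0,1]\times[0,h]$, with $0<h\le1$ and $\delta=2$. Its linearization is $h^{-1/2}X_{12}$, whose coefficient is unbounded as $h\to0$.

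Let $L$ be the average of evaluation at $(1,0)$ and at $(1,h)$, so that (4) holds. Then $Y_1=1$, and $Y_2$ equals $0$ or $h$ with equal probability. Here $\theta_1=0$, $\theta_2=h/2$, and

$$
D=(h/2)^{1/2}-\tfrac12h^{1/2}=\big(1-2^{-1/2}\big)\,\theta_2^{1/2}.
$$

The discrepancy tends to zero with $h$, although the first edge keeps length $1$. The example also shows that the exponents in (8) cannot be raised in general.

To see why Lemma 1 uses a separate random variable for each factor, consider $x_1^2$ on $[0,1]$ with $\delta=2$. The point $\hat x_1=1/2$, $\hat X_{11}=0$ satisfies (4), but no distribution on $[0,1]$ has these moments. Lemma 1 represents it by the pair $(Y_1,Y_2)$ that equals $(0,1)$ or $(1,0)$ with equal probability.

## 5. Summary and extensions

Theorem 1 rests on two facts. The error of a term is controlled by the scores $\theta_j$, and a large score forces the branching rule to remove a fixed amount of edge length. Three extensions follow from the same proof.

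First, rationality was never used, so the exponents may be arbitrary positive reals. The branching rule may also change from node to node.

Second, for a given term, Lemma 1 uses only the bound-factor products associated with one list of indices that contains $j_1,\dots,j_d$, counted with multiplicity. The theorem therefore remains true if, for each term, only the products of one such list are retained. This is the $J$-set filtering introduced for integer exponents by Dalkiran and Sherali (2013). The positive edge lengths that Barros-González et al. (2026) require for such filtering are supplied by Lemma 3.

Third, fix $\varepsilon>0$, and suppose that the algorithm is also stopped as soon as the selected box has $\Delta<\varepsilon$. The tree then has depth at most $nU/\eta$, so the run is finite. If it ends by this test, then (10) and the argument for (11) show that $\hat x$ violates constraint $i$ by at most $|T_i|\varepsilon$ and satisfies $\phi_0(\hat x)\le\nu+|T_0|\varepsilon$.
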